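# The Demons of Conditionalization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

There are two familiar accounts of how inquiry finds the truth. On the logical account of Kelly (1996), a method must succeed on every data stream that background knowledge allows. On the Bayesian account, the scientist conditions a prior on the data, and Lévy's zero-one law assures her that her credence in a hypothesis about the data stream approaches its truth value with probability 1. The law is silent about the remaining streams, and those are the ones an inductive demon selects. This paper asks what conditioning can do on all streams at once.

The main result, proposition 5, is a converse of Lévy's law. Fix a countably additive prior $P$ and finitely many Borel hypotheses. Take any method that assigns them joint probabilities and meets two constraints: it approaches the truth with $P$-probability 1, and its credence in a combination of truth values tends to 0 once the data have reduced the $P$-probability of that combination to 0. Then there is a prior whose conditional credences have the same upper and lower limits as the method's, on *every* stream along which conditioning is defined. The new prior has the same null sets as $P$ and can be taken arbitrarily close to it. Both constraints are necessary, and the restriction to finitely many hypotheses cannot be dropped (proposition 11).

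The theorem and its construction let us compare the two accounts for Borel hypotheses and Borel background knowledge. I characterize the hypotheses that some Bayesian verifies gradually, in the sense that her credence approaches 1 exactly when the hypothesis is true (proposition 8). Some problems that other methods solve fail this test. The loss is due to countable additivity, since finitely additive priors solve them all (proposition 12). For two-sided success nothing is lost: a suitably undogmatic prior can be adjusted to approach the truth on every possible stream, for countably many hypotheses at once, provided each is decidable in the limit (proposition 10). No computability is demanded of methods or priors.

Juhl (1993) showed that solvable inductive problems of a general type can be solved by ideal Bayesians, though not always by computable ones. Belot (2013) observed that a Bayesian who never becomes certain of a hypothesis or its negation fails to converge on a comeager set of streams. The closest mathematical precedent I know is due to Lecomte and Zelený (2018). Following Zahorski (1946), they showed that every null $G_{\delta\sigma}$ set of coin-tossing sequences is the divergence set of some martingale. There the measure is fixed and the martingale is free. Here the hypotheses and the null sets are fixed, and the upper and lower limits are prescribed on every stream.

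Let $\mathcal N=\omega^\omega$ be the set of data streams. For a stream $\varepsilon$ and a finite sequence $e$, write:

$\varepsilon|n$ = *the first $n$ entries of $\varepsilon$* (and likewise $e|n$).

$lh(e)$ = *the length of $e$.*

$[e]$ = *the set of streams extending $e$,* called the *fan* of $e$.

The fans generate the topology. A $\Sigma^0_2$ set is a countable union of closed sets, and a $\Pi^0_3$ set is a countable intersection of $\Sigma^0_2$ sets. Throughout, the background knowledge $\mathcal K$ is a nonempty Borel subset of $\mathcal N$, and the set $C_h$ of streams on which $h$ is true is Borel. A method for $h$ maps finite sequences into $[0,1]$.[1]

*$\alpha$ verifies $h$ in the limit given $\mathcal K$* $\Leftrightarrow$ *for $\varepsilon\in\mathcal K$, $\alpha(\varepsilon|n)$ is eventually 1 just in case $\varepsilon\in C_h$.*

*$\alpha$ verifies $h$ gradually given $\mathcal K$* $\Leftrightarrow$ *for $\varepsilon\in\mathcal K$, $\alpha(\varepsilon|n)\to1$ just in case $\varepsilon\in C_h$.*

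I will use three standard facts.[2] A set is $\Sigma^0_2$ just in case some 0–1 method stabilizes to 1 exactly on it. A set is $\Pi^0_3$ just in case some method approaches 1 exactly on it. Given two disjoint $\Sigma^0_2$ sets, some 0–1 method stabilizes to 1 on the first and to 0 on the second.

A *prior* is a countably additive Borel probability on $\mathcal N$. It is a *prior for $\mathcal K$* if it gives $\mathcal K$ probability 1 and gives positive probability to each fan that meets $\mathcal K$. Two priors are *equivalent* if they have the same null sets. Closeness of probabilities is measured by $d(P,Q)=\sup_B|P(B)-Q(B)|$. I abbreviate $P(C_h\mid[e])$ to $P(h\mid e)$, and say that $P$ verifies $h$ gradually when this method does. Lévy's law states that for each Borel set $B$ and $P$-almost every $\varepsilon$, $P(B\mid\varepsilon|n)$ tends to 1 if $\varepsilon\in B$ and to 0 otherwise.

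**Example 1 Infinite divisibility again**

Let $\mathcal K=2^\omega$, where 1 reports that a particle has been split. Let $h_{inf}$ say that infinitely many 1s occur.[3] The method that conjectures $1-2^{-k}$ after $k$ splits verifies $h_{inf}$ gradually.

Suppose a prior $P$ for $\mathcal K$ did so as well. Every fan contains a stream on which $h_{inf}$ is false, so $P(h_{inf}\mid e)<1$ for every binary $e$. There are only countably many such streams, so each fan contains one of positive probability. The demon follows that stream until $P(h_{inf}\mid e)<1/2$, as must happen by countable additivity. Then he reports a split and starts over. He thereby makes $h_{inf}$ true, while the credence in it falls below $1/2$ infinitely often.

This is essentially Belot's argument. We want to know whether the demon has any other arguments to offer.

[1] Kelly requires rational conjectures. Rounding to within $2^{-n}$ at stage $n$ changes no upper or lower limit.

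[2] Kelly (1996), chapter 4.

[3] Kelly (1996), example 3.1.

## 2. Agreement in the Long Run

A *question* is a Borel map $\theta$ from $\mathcal N$ to a finite set $A$ of *answers*. A finite list of hypotheses determines the question whose answers are the assignments of truth values to the list. A *method for $\theta$* maps finite sequences to probability vectors on $A$. Let $\mathbf 1_i$ be the vector concentrated on answer $i$. For a prior $P$, define:

$T_P$ = *the set of all $e$ such that $P[e]>0$.*

$X_P$ = *the set of streams all of whose initial segments are in $T_P$* (the *support* of $P$).

$P^\theta(e)$ = *the distribution of $\theta$ under $P$ conditioned on $[e]$,* for $e\in T_P$.

Answer $i$ is *live* at $e\in T_P$ if $P^\theta(e)(i)>0$. Let $S(e)$ be the set of live answers. Along $\varepsilon\in X_P$ these finite sets decrease, so they reach a final value $S(\varepsilon)$. Equivalent priors have the same support and the same live answers.

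*$\alpha$ and $\beta$ agree in the long run on $\varepsilon$* $\Leftrightarrow$ *for every $f\in\mathbb R^A$,*
$$\limsup_n f\cdot\alpha(\varepsilon|n)=\limsup_n f\cdot\beta(\varepsilon|n).$$

Replacing $f$ with $-f$ shows that the lower limits coincide too. In particular, if one method converges on $\varepsilon$, the other converges to the same vector. For a single hypothesis, agreement says just that the two credences have the same upper limit and the same lower limit.

**Proposition 2**

*Suppose $Q$ is equivalent to $P$, and $Q^\theta$ agrees with $\alpha$ in the long run on every stream in $X_P$. Then $\alpha$ obeys the following two laws.*

(L1) *For $P$-almost every $\varepsilon$, $\alpha(\varepsilon|n)\to\mathbf 1_{\theta(\varepsilon)}$.*

(L2) *For every $\varepsilon\in X_P$ and every $i\notin S(\varepsilon)$, $\alpha(\varepsilon|n)(i)\to0$.*

*Proof:* $Q^\theta$ obeys (L1) by Lévy's law and equivalence. It obeys (L2) because it gives probability 0 to answers that are not live. Agreement preserves limits. ■

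The next two sections show that there is no third law.

## 3. Theories Held in Reserve

A prior can imitate a scientist who uses one probability measure until the data refute it and then adopts another. Fix a nonempty tree $T$ of finite sequences. A *reserve system* on $T$ consists of *stations* $e\in T$, each with a *theory* $\sigma_e$, which is a probability such that $\sigma_e[e]=1$. The stations are generated as follows.

(a) The empty sequence is the station of generation 0.

(b) If $e$ is a station of generation $n$, then the minimal $v\in T$ that extend $e$ and have $\sigma_e[v]=0$ are stations of generation $n+1$.

We are free to choose each theory once its station has been generated. Stations of one generation have disjoint fans, and those of generation $n$ have length at least $n$. For $u\in T$, let $e(u)$ be the longest station that is an initial segment of $u$. Then $\sigma_{e(u)}[u]>0$. So a stream through $T$ either passes one station of each generation or lies in the support of the theory at its last station.

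One estimate will be used repeatedly. If we add to a measure a second measure with at most $s$ times its mass, the normalized result moves by at most $s$.

**Proposition 3**

*Given a reserve system and $0<\delta\le1$, there is a mixture $Q$ of the theories, with all weights positive, such that*

(a) *$Q$ is within $\delta$ of the theory of generation 0, and*

(b) *for each $u\in T$, $Q(\cdot\mid u)$ is within $2^{-lh(u)}$ of $\sigma_{e(u)}(\cdot\mid u)$.*

*This holds also when the theories, and hence $Q$, are only finitely additive.*

*Proof:* Give the empty station weight 1. List the others as $v_1,v_2,\dots$, with each listed after the stations it extends. Give $v_j$ the weight
$$w(v_j)=2^{-j}\,\delta\,\min_u\;2^{-lh(u)}\,w(e(u))\,\sigma_{e(u)}[u],$$
where $u$ ranges over the finitely many proper initial segments of $v_j$. These weights are positive and sum to at most $\delta$. Let $Q$ be the normalized weighted sum of the theories. Then (a) holds.

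Fix $u\in T$. The theories at stations preceding $e(u)$, and at stations incompatible with $u$, give $[u]$ no mass. The stations properly extending $u$ have total weight at most $2^{-lh(u)}w(e(u))\sigma_{e(u)}[u]$. This gives (b). ■

Imitating an order of preference by rapidly decreasing weights is an old device.[4] The work lies in choosing the theories.

[4] The choice of a new theory upon refutation is akin to Kelly's bumping pointer, and to the first return recovery of Darji and Evans (1995).

## 4. The Converse of the Zero-One Law

Fix $P$, $\theta$, and a method $\alpha$ that obeys (L1) and (L2). For $e\in T_P$, move any mass that $\alpha(e)$ places outside $S(e)$ to a live answer. By (L2), the change tends to 0 along each stream in $X_P$. So we may assume that $\alpha(e)$ is carried by $S(e)$.

Let $Z$ be the set of $\varepsilon\in X_P$ along which $\alpha$ approaches $\mathbf 1_{\theta(\varepsilon)}$. Then $P(Z)=1$. Define:

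*$G$ is a packet of type $i$* $\Leftrightarrow$ *$G$ is a nonempty closed subset of $Z\cap\theta^{-1}(i)$, and each fan that meets $G$ meets it in a set of positive probability.*

Any Borel set $B\subseteq\theta^{-1}(i)$ of positive probability includes packets of probability arbitrarily near $P(B)$. To obtain one, approximate $B\cap Z$ from within by a closed set, and delete the fans that meet it in a null set. To *put mass $c$ on $G$* is to use the measure $c\,P(\cdot\mid G)$.

A theory made of finitely many packets agrees with $\alpha$ in the long run throughout its support. For a stream in a packet of type $i$ has a fan that misses the packets of other types, and both methods approach $\mathbf 1_i$ along it.

The difficulty is to imitate intermediate credences. A mixture of two packets starts at the desired odds, but the demon can follow one packet until credence is near 1 and then abandon it. If he can do this infinitely often while $\alpha$ stays at $1/2$, the imitation fails. We must therefore confine extreme credences to two kinds of places: those where $\alpha$ has itself been nearly extreme, and those beyond which some live answer is bound to die. The demon can use places of the second kind only finitely often.

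**Proposition 4**

*Let $e\in T_P$, $n\le lh(e)$, and $0<\eta\le1/2$. Let $R$ be the set of finite sequences that extend or equal $e$ and lie on some $\varepsilon\in X_P$ with $S(\varepsilon)=S(e|n)$. If $R$ is nonempty, then there is a probability $\sigma$, obtained by putting positive masses on countably many packets in $[e]$, such that:*

(a) *$\sigma^\theta(e)$ is within $2\eta$ of $\alpha(e|n)$.*

(b) *If $u\in R$ and $\sigma[u]>0$, then $\sigma^\theta(u)$ is within $3\eta$ of the convex hull of $\{\alpha(u|m):n\le m\le lh(u)\}$.*

(c) *The support of $\sigma$ consists of its packets and at most one further stream, which is $P$-null. On each stream in the support, $\sigma^\theta$ agrees with $\alpha$ in the long run.*

*Proof:* Let $S=S(e|n)$. Each $u\in R$ has $S(u)=S$ and has a one-step extension in $R$. Say that $u\in R$ has *sighted* $i$ if $d(\alpha(u|m),\mathbf 1_i)<\eta$ for some $m$ with $n\le m\le lh(u)$. Choose $u_0\in R$ whose set $V\subseteq S$ of sighted answers is maximal.

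An *exit for $i$* is a one-step extension $v\in T_P$ of a member of $R$ such that $v\notin R$ and $i\in S(v)$. Let $i\in S-V$, and let $u\in R$ extend $u_0$. Take a stream in a packet of type $i$ inside $[u]$. Along it $\alpha$ approaches $\mathbf 1_i$, so by the maximality of $V$ the stream leaves $R$. It does so at an exit for $i$. We can follow it to the step just before the exit and then continue in $R$. Repeating this, we obtain a stream $\lambda$ through $u_0$ that stays in $R$ and from which infinitely many exits for each $i\in S-V$ branch off.

For $j\ge0$, let $a_j=\alpha(\lambda|(n+j))$. These vectors are carried by $S$, and $a_0=\alpha(e|n)$. Let
$$\rho_j=\eta/(j+1),\qquad c_0=1,\qquad c_{j+1}=\rho_jc_j,$$
and choose integers $N_j\ge\rho_j^{-2}$. Then
$$\sum_{k>j}c_k\le2\rho_jc_j\qquad\text{and}\qquad c_j/N_j\le\rho_jc_{j+1}.\tag{1}$$

*Case 1: $P\{\lambda\}=0$.* We choose packets in rounds. A round starting at stage $m\ge lh(u_0)$ consists of one packet of each type $i\in S$, lying in $[\lambda|m]$ and omitting $\lambda$. Such packets exist because $i$ is live at $\lambda|m$ and $\lambda$ is null. For $i\notin V$, choose the packet inside the fan of an exit for $i$ that branches off $\lambda$. The packets are closed, so all of them miss $[\lambda|m']$ for large $m'$. The next round starts at such a stage $m'>m$.

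Group the rounds into consecutive epochs. Epoch $j$ has $N_j$ rounds and starts no earlier than stage $n+j+1$. In each of its rounds, put mass $a_j(i)c_j/N_j$ on the packet of type $i$, discarding the packet if this is 0. Thus epoch $j$ has mass $c_j$, and each of its rounds distributes the answers according to $a_j$. Let $\sigma$ be the normalized sum.

At the start of epoch $j$, the fan around $\lambda$ contains epochs $j,j+1,\dots$ and misses the earlier ones. By (1), $\sigma^\theta$ is then within $2\rho_j$ of $a_j$. For $j=0$ the same estimate holds on $\lambda$ all the way back to $e$. This proves (a), and also (b) for the stages on $\lambda$ before the first round.

Next let $u$ lie on $\lambda$ during a round of epoch $j$. The mass in $[u]$ has two parts. The first consists of the later rounds of epoch $j$ and all of epoch $j+1$. It weighs at least $c_{j+1}$, and its distribution of answers lies on the segment from $a_j$ to $a_{j+1}$. The second consists of what remains of the current round and all the epochs after $j+1$. By (1), it weighs at most $3\rho_jc_{j+1}$. So $\sigma^\theta(u)$ is within $3\rho_j$ of the segment. Since $lh(u)\ge n+j+1$, (b) holds at $u$.

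Finally, let $u\in R$ lie off $\lambda$, with $\sigma[u]>0$. Then $u$ extends $u_0$ and is incompatible with every exit branching off $\lambda$. Hence $\sigma^\theta(u)$ is a convex combination of the $\mathbf 1_i$ with $i\in V$. Each of these answers has been sighted by $u_0$, so (b) holds again.

For (c), note that a stream other than $\lambda$ has a fan meeting only finitely many packets. So the support consists of the packets and $\lambda$, and agreement on the packets holds as it does for finitely many. On $\lambda$, $\sigma^\theta$ comes within $2\rho_j$ of each $a_j$, and during epoch $j$ it stays within $3\rho_j$ of the segment from $a_j$ to $a_{j+1}$. The $a_j$ are the successive values of $\alpha$ on $\lambda$, and $\rho_j\to0$. So the methods agree on $\lambda$ as well.

*Case 2: $P\{\lambda\}>0$.* Then $\lambda\in Z$, and $\{\lambda\}$ is a packet of type $k=\theta(\lambda)$. By maximality, $k\in V$. Construct epoch 0 only, using $\{\lambda\}$ as the packet of type $k$ in every round. Choose the other packets as before, and start each new round after they have been left behind. In place of the later epochs, put a further mass $c_1=\eta$ on $\{\lambda\}$.

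The arguments for (a), for the stages before the first round, and for sequences off $\lambda$ are unchanged. At the remaining stages on $\lambda$, the mass consists of whole rounds, further mass of at least $c_1$ on $\lambda$, and a remainder of at most $\eta c_1$. So $\sigma^\theta$ is within $\eta$ of the segment from $a_0$ to $\mathbf 1_k$. Since $k\in V$, (b) follows. There are finitely many packets, so (c) holds. ■

Now we can prove the main theorem.

**Proposition 5**

*Let $P$ be a prior, let $\theta$ be a Borel question with finitely many answers, and let $\alpha$ be any method for $\theta$. The following statements are equivalent:*

(i) *$\alpha$ obeys* (L1) *and* (L2).

(ii) *For some prior $Q$ equivalent to $P$, $Q^\theta$ agrees with $\alpha$ in the long run on every stream in $X_P$.*

(iii) *There are priors $Q$ as in* (ii) *arbitrarily close to $P$.*

*Proof:* (iii) ⇒ (ii) is trivial, and (ii) ⇒ (i) is proposition 2. Assume (i), adjust $\alpha$ as at the start of this section, and let $0<\delta<1$.

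There are numbers $0<\eta_n\le1/2$, tending to 0, such that for almost every $\varepsilon$,
$$d(\alpha(\varepsilon|n),\mathbf 1_{\theta(\varepsilon)})<\eta_n\quad\text{for all large }n.\tag{2}$$
To see this, choose $n_2<n_3<\cdots$ so that the probability that this distance is ever at least $1/k$ from stage $n_k$ on is below $2^{-k}$. Let $\eta_n=1/k$ for $n_k\le n<n_{k+1}$, and let $\eta_n=1/2$ before $n_2$. Then apply the Borel–Cantelli lemma.

Define a reserve system on $T_P$. At a station $e$ of generation $n$, use the first rule that applies.

1. If $n=0$, condition $P$ on a finite union of packets of total probability greater than $1-\delta$.
2. If $d(\alpha(e|n),\mathbf 1_i)<\eta_n$ for some $i\in S(e)$, then $i$ is unique. Condition $P$ on a packet $G\subseteq[e]$ of type $i$ with $P(([e]\cap\theta^{-1}(i))-G)\le2^{-n}P[e]$.
3. If the set $R$ of proposition 4 is nonempty, use the theory given there, with $\eta=\eta_n$.
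4. Otherwise, condition $P$ on any packet in $[e]$.

Let $Q$ be given by proposition 3. Then $d(P,Q)\le2\delta$.

*Agreement.* Let $\varepsilon\in X_P$. Suppose first that $\varepsilon$ has a last station $e$. Then $\varepsilon$ lies in the support of $\sigma_e$, where $\sigma_e^\theta$ agrees with $\alpha$ under each of the four rules. By proposition 3(b), so does $Q^\theta$.

Suppose instead that $\varepsilon$ passes stations $e_0,e_1,\dots$. Take $n>0$ so large that $S(\varepsilon|n)=S(\varepsilon)$. Then every initial segment of $\varepsilon$ from $e_n$ on belongs to the set $R$ for that station. So rule 2 or rule 3 was used there. In either case clauses (a) and (b) of proposition 4 hold, since under rule 2 the theory's value is constantly $\mathbf 1_i$.

By proposition 3(b), $Q^\theta(e_n)$ is therefore within $2\eta_n+2^{-n}$ of $\alpha(\varepsilon|n)$. Hence, for each $f$,
$$\limsup_m f\cdot Q^\theta(\varepsilon|m)\ge\limsup_n f\cdot\alpha(\varepsilon|n).$$
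Moreover, when $lh(e_n)\le m<lh(e_{n+1})$, $Q^\theta(\varepsilon|m)$ is within $3\eta_n+2^{-n}$ of the convex hull of $\{\alpha(\varepsilon|k):k\ge n\}$. This gives the reverse inequality.

*Equivalence.* $Q$ is a countable mixture, with positive weights, of measures $P(\cdot\mid G)$. So it suffices to show that the packets used cover $P$-almost every stream.

Let $B_n$ be the union of the sets $([e]\cap\theta^{-1}(i))-G$ left over by rule 2 in generation $n$. Then $P(B_n)\le2^{-n}$. So almost every $\varepsilon$ lies in $Z$, satisfies (2), and belongs to only finitely many $B_n$. For such a stream, $\theta(\varepsilon)\in S(\varepsilon)$. If it passed infinitely many stations, then for large $n$ rule 2 would apply at $e_n$ with $i=\theta(\varepsilon)$, and $\varepsilon$ would lie in the chosen packet. But then it would pass no further station.

Thus almost every stream lies in the support of some theory. By proposition 4(c), these supports consist of the packets used and countably many null streams. ■

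So if a standard of success depends only on the upper and lower limits of credence in finitely many hypotheses, we need not construct priors to learn whether a Bayesian can meet it. It is enough to design a method that meets it and obeys the two laws. For a first application, we can say exactly where credence in a hypothesis may tend to 1 and where to 0.

**Proposition 6**

*Let $P$ be a prior and let $Y_1,Y_0\subseteq X_P$. There is an equivalent prior $Q$ such that $Y_b=\{\varepsilon\in X_P:Q(h\mid\varepsilon|n)\to b\}$ for $b=0,1$ just in case:*

(a) *$Y_1$ and $Y_0$ are $\Pi^0_3$ and are included in disjoint $\Sigma^0_2$ sets;*

(b) *$P(Y_1\cap C_h)+P(Y_0-C_h)=1$; and*

(c) *for $b=0,1$, $Y_b$ contains each $\varepsilon\in X_P$ such that $P(h\mid\varepsilon|n)=b$ for some $n$.*

*Proof:* (⇒) For the disjoint sets in (a), take the streams in $X_P$ on which credence is eventually above $1/2$, and those on which it is eventually below $1/2$. Clauses (b) and (c) are the two laws.

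(⇐) Let $\beta_b$ approach 1 exactly on $Y_b$. Let $\gamma$ be a 0–1 method that stabilizes to $b$ on $Y_b$. Let $\alpha$ conjecture $(1+\beta_1)/2$ when $\gamma$ says 1, and $(1-\beta_0)/2$ when $\gamma$ says 0. Then $\alpha$ approaches $b$ exactly on $Y_b$. It obeys the two laws by (b) and (c), so proposition 5 applies. ■

If $P$ never becomes certain about $h$, then (b) makes both sets dense in $X_P$, and (a) then makes both meager in $X_P$. That is Belot's observation. Proposition 6 shows that (a)–(c) exhaust the restrictions on these sets.

## 5. Gradual Verification by Conditioning

We return to logical reliability, and ask first when a given prior can be repaired without changing its null sets.

*$P$ is open-minded about $h$ given $\mathcal K$* $\Leftrightarrow$ *each fan that meets $\mathcal K\cap C_h$ meets it in a set of positive probability, and likewise for $\mathcal K-C_h$.*

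**Proposition 7**

*Let $P$ be a prior for $\mathcal K$. Some equivalent prior verifies $h$ gradually given $\mathcal K$ just in case:*

(a) *$h$ is gradually verifiable given $\mathcal K$;*

(b) *$P$ is open-minded about $h$ given $\mathcal K$; and*

(c) *some $\Sigma^0_2$ set $W\supseteq\mathcal K\cap C_h$ has $P(W-C_h)=0$.*

*The prior may then be taken arbitrarily close to $P$.*

*Proof:* (⇒) Let $Q$ be such a prior. Clause (a) is trivial. If (b) failed, credence would be eventually 0 on some stream in $\mathcal K\cap C_h$, or eventually 1 on some stream in $\mathcal K-C_h$. For (c), let $W$ be the set of streams in $X_P$ on which $Q$'s credence is eventually above $1/2$, and use Lévy's law.

(⇐) Let $\beta$ verify $h$ gradually given $\mathcal K$. Choose a $\Sigma^0_2$ set $W'\subseteq\mathcal N-W$ with the same probability as $\mathcal N-W$. Let $\gamma$ be a 0–1 method that stabilizes to 1 on $W$ and to 0 on $W'$. For $e\in T_P$, define
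$$\alpha(e)=\begin{cases}P(h\mid e)&\text{if this is 0 or 1,}\\ \min(\beta(e),\gamma(e))&\text{otherwise.}\end{cases}$$
By (b), the first clause never gives the wrong truth value on a stream in $\mathcal K$. So $\alpha$ approaches 1 on $\mathcal K\cap C_h$, while $\alpha\le\beta$ on $\mathcal K-C_h$. Thus $\alpha$ verifies $h$ gradually given $\mathcal K$.

By (c), almost every stream in $\mathcal K-C_h$ lies in $W'$, and on these $\alpha$ is eventually 0. So $\alpha$ obeys (L1). The first clause secures (L2). Apply proposition 5. ■

Suppose that $h$ is verifiable in the limit given $\mathcal K$. Then (a) and (c) hold automatically, and $\beta$ and $\alpha$ may be taken to be 0–1 methods. So any open-minded prior for $\mathcal K$ can be repaired to give $h$ credence tending to 1 when it is true, and credence with lower limit 0 when it is false. Rounding at a fixed threshold between 0 and 1 then verifies $h$ in the limit.

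Now let the prior vary freely.

*$h$ is Bayes verifiable given $\mathcal K$* $\Leftrightarrow$ *some prior for $\mathcal K$ verifies $h$ gradually given $\mathcal K$.*

**Proposition 8**

(a) *$h$ is Bayes verifiable given $\mathcal K$ $\Leftrightarrow$ $h$ is gradually verifiable given $\mathcal K$, and there is a $\Sigma^0_2$ set $W\supseteq\mathcal K\cap C_h$ such that each fan meeting $\mathcal K-C_h$ also meets $\mathcal K-W$.*

(b) *If $\mathcal K$ is closed and $F$ is the closure of $\mathcal K-C_h$, then such a $W$ exists $\Leftrightarrow$ $C_h\cap F$ is meager in $F$.*

(c) *$h$ is Bayes verifiable given every nonempty Borel $\mathcal K'\subseteq\mathcal K$ $\Leftrightarrow$ $h$ is verifiable in the limit given $\mathcal K$.*

*Proof:* (a) (⇒) Apply proposition 7 to the verifying prior. A fan that meets $\mathcal K-C_h$ meets it with positive probability, and so meets $\mathcal K-W$. (⇐) Put positive masses on the points of a countable dense subset of $\mathcal K\cap C_h$ and of a countable dense subset of $\mathcal K-W$. This is an open-minded prior for $\mathcal K$ that gives $W-C_h$ probability 0. Apply proposition 7.

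(b) (⇒) $W\cap F$ is a countable union of closed sets that miss the dense subset $\mathcal K-W$ of $F$. So it is meager in $F$, and it includes $C_h\cap F$. (⇐) Cover $C_h\cap F$ by a $\Sigma^0_2$ set $M\subseteq F$ that is meager in $F$. Let $W=M\cup(\mathcal N-F)$. By Baire's theorem, $\mathcal K-W=F-M$ is dense in $F$.

(c) (⇐) There is a $\Sigma^0_2$ set $W$ with $W\cap\mathcal K=C_h\cap\mathcal K$. A 0–1 method that stabilizes to 1 exactly on $W$ verifies $h$ gradually, and $W$ satisfies (a) for every $\mathcal K'$.

(⇒) Suppose $h$ is not verifiable in the limit given $\mathcal K$. Then no $\Sigma^0_2$ set includes $\mathcal K\cap C_h$ and misses $\mathcal K-C_h$. A theorem of Kechris, Louveau, and Woodin says that if an analytic set $D$ cannot be separated in this way from a disjoint set $E$, then $D\cup E$ includes a Cantor set in which $E$ is countable and dense.[5] So there is a Cantor set $\mathcal K'\subseteq\mathcal K$ in which the streams falsifying $h$ are countable and dense. By (a) and (b), $h$ is not Bayes verifiable given $\mathcal K'$. ■

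The condition on $W$ has a methodological reading. Given $\mathcal K$, the hypothesis must have a consequence that is verifiable in the limit and that is entailed by no finite data except those that entail the hypothesis itself.

The proof of (c) shows that example 1 is typical. Every problem that is not verifiable in the limit contains a copy of the divisibility problem. Extra background knowledge never hurts an unrestricted method. But it can make a problem unsolvable for Bayesians, who must give that knowledge probability 1.

**Example 9 Testing a fair coin**

Let $\mathcal K=2^\omega$, and let $h$ say that the relative frequency of 1s tends to $1/2$. This hypothesis is gradually verifiable but not verifiable in the limit.[6] Consider two open-minded priors, each giving probability $1/2$ to independent tosses of a fair coin.

The first gives the remaining probability to a coin of bias $1/3$. Let $W$ be the set of streams whose relative frequency eventually stays above $0.4$. By proposition 7, this prior can be repaired. The repaired Bayesian approaches certainty in $h$ on every stream with limiting frequency $1/2$, and on no other binary stream.

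The second prior spreads the remaining probability uniformly over the biases, as is customary. It cannot be repaired. For suppose $W=\bigcup_{k\ge1}F_k$, with each $F_k$ closed and $W-C_h$ null. We construct a stream in $C_h-W$. Call a sequence *balanced* if it has as many 1s as 0s. Start with $e_1=01$, and suppose that $e_k$ is balanced and has length at least $k$.

Let $s_m$ count the 1s in $m$ tosses of a coin with bias $p$, where $0<|p-1/2|<1/k$. By the strong law, $\sup_m(|s_m-m/2|-m/k)$ is almost surely finite. Extend $e_k$ by $0101\ldots01$ to a length $L$, and then toss the coin. If the supremum is at most $L/k$, the relative frequency stays within $1/k$ of $1/2$ from $e_k$ on. Taking $L$ large, we see that the streams through $e_k$ that stay in this band and falsify $h$ have positive prior probability.

One of these streams lies outside $W$. Follow it past $e_k$ until its fan misses $F_k$, and then restore the balance by adding the minority symbol. Call the result $e_{k+1}$. The union of the $e_k$ lies in $C_h-W$, so condition (c) of proposition 7 fails.

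[5] Kechris (1995), theorem 21.22.

[6] Kelly (1996), propositions 3.7 and 3.14.

## 6. Infinitely Many Hypotheses

If all we want is convergence to the truth, the restriction to finitely many answers can be lifted. Then the exceptional null set can be removed altogether whenever the logical problem is solvable and the prior does not rule out the neighborhood of a possible truth.[7]

**Proposition 10**

*Let $\theta$ be a Borel map from $\mathcal N$ to a separable metric space. Suppose that some function $t$ of finite data satisfies $t(\varepsilon|n)\to\theta(\varepsilon)$ for all $\varepsilon\in\mathcal K$. For a prior $P$ for $\mathcal K$, the following statements are equivalent:*

(i) *$P(\theta\in U\mid\varepsilon|n)>0$ for every $\varepsilon\in\mathcal K$, every open $U$ containing $\theta(\varepsilon)$, and every $n$.*

(ii) *Arbitrarily close to $P$ there are equivalent priors $Q$ such that $Q(\theta\in U\mid\varepsilon|n)\to1$ for every such $\varepsilon$ and $U$.*

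*Proof:* (ii) ⇒ (i) follows from equivalence. Assume (i), and let $D$ be the metric. As in proposition 5, choose positive $\eta_m\to0$ such that almost surely $D(t(\varepsilon|m),\theta(\varepsilon))<\eta_m$ for all large $m$.

In this proof, a packet is a nonempty closed set on which $\theta$ is continuous and which has positive probability in each fan it meets. By Lusin's theorem, packets approximate every Borel set of positive probability from within.

Define a reserve system on $T_P$. In generation 0, condition $P$ on a packet of probability greater than $1-\delta$. At a station $e$ of generation $n>0$, let $r(e)$ be the essential infimum of $D(\theta(\cdot),t(e))$ on $[e]$. The set
$$E_e=\{\varepsilon\in[e]:D(\theta(\varepsilon),t(e))<r(e)+\eta_{lh(e)}\}$$
has positive probability. Condition $P$ on a packet $G_e\subseteq E_e$ with $P(E_e-G_e)\le2^{-n}P[e]$. Let $Q$ be given by proposition 3, so that $d(P,Q)\le2\delta$.

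Let $\varepsilon\in\mathcal K$. If $\varepsilon$ has a last station, it lies in that station's packet. Convergence then follows from the continuity of $\theta$ on the packet and proposition 3(b). Otherwise, consider the successive stations $e$ on $\varepsilon$. By (i), $r(e)\le D(\theta(\varepsilon),t(e))$. So all values of $\theta$ on $G_e$ are within $2D(\theta(\varepsilon),t(e))+\eta_{lh(e)}$ of $\theta(\varepsilon)$. This bound tends to 0, and proposition 3(b) again gives convergence.

Finally, almost every stream belongs to $E_e$ at all of its sufficiently long stations $e$. By Borel–Cantelli, almost every stream belongs to $E_e-G_e$ for only finitely many $e$. So almost every stream lies in one of the packets, and $Q$ is equivalent to $P$. ■

For instance, let $H$ be a countable set of hypotheses, each decidable in the limit given $\mathcal K$, in the sense that some method stabilizes to its truth value throughout $\mathcal K$. Let $\theta$ list their truth values. Then (i) says that each finite combination of data, hypotheses, and negated hypotheses consistent with $\mathcal K$ has positive probability. Such priors exist, since there are only countably many combinations. Each of them can be adjusted to approach the truth about every member of $H$ on every stream in $\mathcal K$.

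Intermediate credences are another matter.

**Proposition 11**

*There are a prior $P$, Borel hypotheses $g,h_0,h_1,\dots$, and a method $\alpha$ assigning them joint probabilities, such that:*

(a) *$\alpha$ obeys* (L1) *and* (L2) *for every finite list of these hypotheses, but*

(b) *no prior equivalent to $P$ agrees with $\alpha$ in the long run about each of them on every stream in $X_P$.*

*Proof:* The data arrive in phases $k=0,1,\dots$. In phase $k$ the lab reports 0s until, if ever, it reports a *link*. The link is 1 if $h_k$ has the same truth value as $g$, and 2 if it has the opposite value. The next datum may be 0, which opens phase $k+1$. Or it may be 1 or 2, which *announces* that $g$ is true or false, respectively, and that all $h_m$ with $m>k$ are false. Only 0s follow an announcement.

Let $P$ be concentrated on the countably many streams of this form that contain an announcement, giving each positive probability. On these streams the hypotheses have the reported truth values. Elsewhere, let them all be false.

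Before an announcement, $\alpha$ gives probability $1/2$ to each of two assignments. One makes $g$ true and the other makes it false. Both respect the reported links and make every unlinked $h_k$ false. After an announcement, $\alpha$ gives the truth probability 1. Since $\alpha$ uses only live assignments and is almost surely eventually correct, (a) holds.

Suppose that $Q$ is a counterexample to (b). In phase $k$, the demon reports 0s until he reaches data $u$ with $Q(h_k\mid u)<1/4$. This must happen, since $\alpha$ gives $h_k$ credence 0 on the stream that stays in phase $k$ forever. That stream is null. So $Q(h_k\mid u)$ is an average of the values $Q(h_k\mid v)$, where $v$ extends $u$ and ends with the link of phase $k$. One such $v$ has $Q(h_k\mid v)<1/4$, and hence $|Q(g\mid v)-1/2|>1/4$. The demon presents $v$ and opens the next phase.

The resulting stream is in $X_P$. On it, $\alpha$ always gives $g$ credence $1/2$, but $Q$'s credence in $g$ does not tend to $1/2$. ■

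[7] This is a relative of Maximoff's theorem that a Darboux function of Baire class 1 becomes approximately continuous after a homeomorphic change of variable. See Preiss (1979).

## 7. The Price of Countable Additivity

Kelly has stressed that Bayesian convergence depends on countable additivity, and Elga (2016) has answered Belot by giving up that axiom.[8] For gradual verification, the axiom accounts for the entire gap between Bayesians and other scientists.

**Proposition 12**

*If $h$ is gradually verifiable given $\mathcal K$, then it is gradually verified given $\mathcal K$ by conditioning a finitely additive probability on the Borel sets that gives $\mathcal K$ probability 1 and is positive on each fan meeting $\mathcal K$.*

*Proof:* Let $\beta$ verify $h$ gradually given $\mathcal K$. Define a reserve system on the tree of sequences whose fans meet $\mathcal K$. Let $e$ be a station of generation $n$.

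Suppose first that some $\tau\in[e]\cap(\mathcal K-C_h)$ is the limit of a sequence $\tau_k\in\mathcal K\cap C_h$. Fix a nonprincipal ultrafilter on $\omega$. Let $U(B)$ be 1 if $\{k:\tau_k\in B\}$ belongs to it, and 0 otherwise. Then $U$ is finitely additive, gives $\mathcal K\cap C_h$ probability 1, and agrees on fans with the point mass at $\tau$. Let $\sigma_e$ give weight $a=\min(\beta(e|n),1-2^{-n})$ to $U$ and the rest to that point mass. Its credence in $h$ is $a$ all along $\tau$.

If there is no such $\tau$, let $\sigma_e$ be a point mass in $[e]\cap\mathcal K$, chosen in $C_h$ if possible. Let $Q$ be given by proposition 3, and let $\varepsilon\in\mathcal K$.

If $\varepsilon$ has a last station, then it is the stream chosen there. So credence tends to 1 if $h$ is true, and to $a<1$ or to 0 if $h$ is false.

Suppose $\varepsilon$ passes infinitely many stations. If $h$ is true, the theory of generation $n$ gives it credence at least $\min(\beta(\varepsilon|n),1-2^{-n})$, which tends to 1. If $h$ is false and $\varepsilon$ is in the closure of $\mathcal K\cap C_h$, then the first construction is used at every station on $\varepsilon$. The theory of generation $n$ gives credence at most $\beta(\varepsilon|n)$, which does not tend to 1. In the remaining case, some fan of $\varepsilon$ misses $\mathcal K\cap C_h$, and credence is eventually 0. ■

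[8] Kelly (1996), chapter 13. For recent work on convergence under finite additivity, see Khan, Pedersen, and Stinchcombe (2026).

## Exercises

1. Let $h$ say that the data stream is computable. Use proposition 8 to show that, given $2^\omega$, $h$ is Bayes verifiable and its negation is not, although both are gradually verifiable.

2. In example 1, allow a third datum 2, which reports that the lab has closed. Let $h$ say that there are infinitely many splits and no closure. Show that $h$ is Bayes verifiable given $3^\omega$, and find the step at which the demon's argument breaks down.
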